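# A short convergence proof for a viscosity method for $k$-strict pseudo-contractive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a $k$-strict pseudo-contractive self-mapping, with a fixed point, of a closed convex subset of a real Hilbert space, and let $f$ be a contraction of that subset. Yao, Liou and Kang proved that the convex combinations $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nTx_n$ converge strongly to a fixed point of $T$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n\in[a,b]\subset(k,1)$. We give a short, self-contained proof. It combines one inequality for $T$ with one estimate for a single step. It needs no preliminary proof that the iterates are bounded or asymptotically regular, and takes no subsequence of them. The same inequality yields their convergence theorem for a shrinking projection method.

*Key Words:* Strict pseudo-contractive mapping, viscosity method, Halpern iteration, shrinking projection, strong convergence.

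*Mathematics Subject Classification:* 47H09, 47J25, 65J15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $T:C\to C$ we write $A=I-T$, so that the fixed point set $F=Fix(T)$ is the zero set of $A$. Following Browder and Petryshyn [5], we call $T$ *$k$-strict pseudo-contractive*, where $0\le k<1$, when

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|Ax-Ay\|^2\quad\text{for all }x,y\in C.\tag{1.1}$$

The case $k=0$ is that of *nonexpansive* mappings. Substituting $Tx-Ty=(x-y)-(Ax-Ay)$ turns (1.1) into

$$(1-k)\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle\quad\text{for all }x,y\in C.\tag{1.2}$$

A *contraction with coefficient* $\alpha\in[0,1)$ is an $\alpha$-Lipschitz mapping $f:C\to C$.

If $F\ne\emptyset$, Mann's method with suitable weights converges weakly to a point of $F$ [5, 13]. Yao, Liou and Kang [20] proved strong convergence for two modifications of it. The first is a shrinking projection method of the kind introduced by Takahashi, Takeuchi and Kubota [17]. The second, which accounts for most of the work in [20] and is our main subject, is

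$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nTx_n.\tag{1.3}$$

It descends from the methods of Halpern [9] and Moudafi [14]. For nonexpansive $T$ and constant $f$, see Chidume and Chidume [6] and Suzuki [16].

Let $p$ be the expected limit of (1.3). The difficulty is to control $\langle f(p)-p,x_n-p\rangle$. The arguments known to us first prove that $\{x_n\}$ is bounded, and then take one of three routes.

1. One proves $Ax_n\to0$ and deduces $\limsup_n\langle f(p)-p,x_n-p\rangle\le0$. In [20] this uses a lemma of Suzuki and the convergence of the path $z_t=tf(z_t)+(1-t)Tz_t$. A recursion lemma, usually attributed to Xu [19], finishes the proof.

2. Maingé [11, 12] distinguishes whether or not $\|x_n-p\|$ is eventually monotone, and constructs a special subsequence if it is not; see also [1, 18]. Lemmas of Saejung and Yotkaew [15] and of He and Yang [10] package this case analysis, leaving a condition to be checked along subsequences of the iterates. A recent variant is [3, Lemma 3.1].

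3. One applies Xu's lemma with an error term of the form
$$\delta_n=2\langle f(p)-p,x_{n+1}-p\rangle-c\|Ax_n\|^2/\alpha_n.$$
One shows that $\limsup_n\delta_n$ is finite and takes a subsequence attaining it. Along this subsequence one proves $Ax_n\to0$ and $x_{n+1}-x_n\to0$, and passes to a weak limit. We recall this device from the literature on split feasibility and proximal methods, but cannot identify its first appearance.

The last two routes are the shortest we know. The third is the closest to ours, and the idea of setting the residual $\|Ax_n\|^2$ against the inner product comes from them.

Our aim is to remove the asymptotic analysis of the iterates that all three routes require. Lemma 2.2 bounds the inner product in terms of the residual on the whole of $C$, even if $C$ is unbounded. Writing (1.3) as a convex combination of four vectors then gives a one-step estimate that involves only $x_n$ on the right and uses no bound on the iterates. Substituting the first inequality into the second leaves a linear recursion, which is iterated directly. The boundedness step, the case analysis, the subsequences of iterates and the comparison of $x_{n+1}$ with $x_n$ all disappear. Weak compactness is used once, in the few lines that prove Lemma 2.2.

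We also derive the projection theorem of [20] from Lemma 2.2, so both theorems are proved under their original hypotheses and with their original numbers. The claim of a simpler proof concerns Theorem 3.2. For Theorem 3.1, the familiar argument that projections onto nested sets form a Cauchy sequence is about as short as ours.

## 2. Preliminaries

We use Banach's contraction principle, the fact that a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$, and two further textbook facts. First, the metric projection $P_D$ onto a nonempty closed convex set $D\subset H$ is nonexpansive, and for $u\in H$ and $p\in D$,

$$p=P_Du\iff\langle u-p,z-p\rangle\le0\quad\text{for all }z\in D.\tag{2.1}$$

Second, for finitely many vectors $w_i\in H$ and weights $t_i\ge0$ with sum $1$,

$$\Big\|\sum_it_iw_i\Big\|^2=\sum_it_i\|w_i\|^2-\sum_{i<j}t_it_j\|w_i-w_j\|^2.\tag{2.2}$$

In both lemmas, $T:C\to C$ is $k$-strict pseudo-contractive and $F\neq\emptyset$. The first is a standard description of $F$ by half-spaces; compare [4].

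**Lemma 2.1.** *The set $F$ is closed and convex, and*

$$F=\{z\in C:(1-k)\|Ax\|^2\le2\langle Ax,x-z\rangle\ \text{ for all }x\in C\}.$$

*Proof.* If $Az=0$, the inequalities follow from (1.2). Conversely, the choice $x=z$ gives $Az=0$. Each inequality defines a closed convex set of points $z$. $\square$

**Lemma 2.2.** *Let $u\in H$ and $p=P_Fu$. For every $\varepsilon>0$ there is $K>0$ such that*

$$2\langle u-p,x-p\rangle\le\varepsilon+\varepsilon\|x-p\|^2+K\|Ax\|^2\quad\text{for all }x\in C.\tag{2.3}$$

*Proof.* Otherwise, for each integer $j\ge1$ there is $z_j\in C$ with

$$\varepsilon+\varepsilon\|z_j-p\|^2+j\|Az_j\|^2<2\langle u-p,z_j-p\rangle\le2\|u-p\|\,\|z_j-p\|.\tag{2.4}$$

The second term on the left forces $\{z_j\}$ to be bounded, and the third then forces $Az_j\to0$. Pass to a subsequence converging weakly to some $z\in C$. By (1.2),

$$(1-k)\|Az_j-Az\|^2\le2\langle Az_j,z_j-z\rangle-2\langle Az,z_j-z\rangle\to0.$$

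Hence $Az=0$, that is, $z\in F$. But (2.4) gives $\varepsilon\le2\langle u-p,z-p\rangle$, contrary to (2.1). $\square$

**Remark 2.1.** This proof follows the usual proof of Ehrling's lemma [8], and its last display reproves the known demiclosedness of $I-T$ at zero [13]. Related bounds for bounded iterates, with a path point $z_t$ in place of $p$, occur in [20] and [7, Lemma 4.7]. There they are applied once $Ax_n\to0$ is known. Absorbing a linear term into a penalty is also a familiar device in hierarchical minimization [2].

## 3. Main Results

### 3.1. The projection method

**Algorithm 3.1** ([20]). Given $x_0\in H$ and $\{\alpha_n\}\subset[0,1)$, put $C_1=C$, $x_1=P_Cx_0$ and, for $n\ge1$,

$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}\tag{3.1}$$

**Theorem 3.1.** *Suppose that $T:C\to C$ is $k$-strict pseudo-contractive, $F\ne\emptyset$, and $\alpha_n\in[a,b]\subset[k,1)$ for all $n$. Then the sequence* (3.1) *is well defined and converges strongly to $p=P_Fx_0$.*

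*Proof.* Since $y_n=x_n-(1-\alpha_n)Ax_n$, expanding the square gives

$$C_{n+1}=\{z\in C_n:(1-\alpha_n)\|Ax_n\|^2\le2\langle Ax_n,x_n-z\rangle\}.\tag{3.2}$$

As $\alpha_n\ge k$, Lemma 2.1 and induction show that each $C_n$ is closed, convex and contains $F$. So $x_n$ is well defined, and $\|x_n-x_0\|\le\|p-x_0\|$.

Apply (2.1) to $x_n=P_{C_n}x_0$, first with $z=x_{n+1}$ and then with $z=p$. This gives

$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2,\qquad\|x_n-p\|^2\le\langle x_0-p,x_n-p\rangle.$$

The first inequality telescopes, so $x_{n+1}-x_n\to0$. Taking $z=x_{n+1}$ in (3.2), we get $(1-b)\|Ax_n\|\le2\|x_n-x_{n+1}\|\to0$. The second inequality and Lemma 2.2, with $u=x_0$ and $0<\varepsilon\le1$, give

$$\|x_n-p\|^2\le\varepsilon+K\|Ax_n\|^2.$$

Let $n\to\infty$ and then $\varepsilon\to0$. $\square$

The case $k=0$ reads as follows.

**Corollary 3.1.** *If $T:C\to C$ is nonexpansive, $F\ne\emptyset$ and $\alpha_n\in[a,b]\subset[0,1)$, then the sequence* (3.1) *converges strongly to $P_Fx_0$.*

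### 3.2. The viscosity method

This subsection does not depend on the previous one.

**Algorithm 3.2** ([20]). Take a contraction $f:C\to C$ and weights $\alpha_n,\beta_n,\gamma_n\in[0,1]$ with $\alpha_n+\beta_n+\gamma_n=1$. Starting at any $x_0\in C$, put

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nTx_n,\quad n\ge0.\tag{3.3}$$

**Theorem 3.2.** *Suppose that $T:C\to C$ is $k$-strict pseudo-contractive, $F\ne\emptyset$, and $f:C\to C$ is a contraction with coefficient $\alpha$. Suppose that the weights in Algorithm 3.2 satisfy*

(C1) $\alpha_n\to0$;

(C2) $\sum_{n=0}^\infty\alpha_n=\infty$;

(C3) $\beta_n\in[a,b]\subset(k,1)$.

*Then the sequence* (3.3) *converges strongly to the unique $p\in F$ such that*

$$\langle f(p)-p,z-p\rangle\le0\quad\text{for all }z\in F.\tag{3.4}$$

*Proof.* By (2.1), a point $p\in F$ satisfies (3.4) exactly when $p=P_Ff(p)$. Since $P_Ff$ is a contraction of $C$, there is exactly one such point. Put

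$$e_n=x_n-p,\qquad v=f(p)-p,\qquad\theta=\frac{a-k}{2},\qquad\mu=\frac{1-\alpha^2}{2}.$$

We write (3.3) as

$$e_{n+1}=\alpha_n\big(f(x_n)-f(p)\big)+\theta\Big(e_n+\frac{\alpha_n}{\theta}v\Big)+(\beta_n-\theta)e_n+\gamma_n(Tx_n-p).$$

This is a convex combination of four vectors, because $\beta_n-\theta\ge k+\theta>0$. The last two vectors differ by $Ax_n$. Apply (2.2), keeping only the negative term belonging to that pair, and use (1.1) with $y=p$:

$$\begin{aligned}\|e_{n+1}\|^2&\le\alpha_n\alpha^2\|e_n\|^2+\theta\Big\|e_n+\frac{\alpha_n}{\theta}v\Big\|^2+(\beta_n-\theta)\|e_n\|^2\\&\quad+\gamma_n\big(\|e_n\|^2+k\|Ax_n\|^2\big)-(k+\theta)\gamma_n\|Ax_n\|^2\\&=(1-2\mu\alpha_n)\|e_n\|^2+2\alpha_n\langle v,e_n\rangle-\theta\gamma_n\|Ax_n\|^2+\frac{\alpha_n^2}{\theta}\|v\|^2.\end{aligned}\tag{3.5}$$

Fix $0<\varepsilon\le\mu$ and take $K$ from Lemma 2.2 with $u=f(p)$. Since $\alpha_n\to0$ and $\gamma_n\ge1-b-\alpha_n$, there is $N$ such that

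$$K\alpha_n\le\theta\gamma_n\quad\text{and}\quad\alpha_n\|v\|^2\le\theta\varepsilon\qquad\text{for all }n\ge N.\tag{3.6}$$

For these $n$, substituting (2.3) with $x=x_n$ into (3.5) gives

$$\|e_{n+1}\|^2\le(1-\mu\alpha_n)\|e_n\|^2+2\varepsilon\alpha_n.$$

Subtract $2\varepsilon/\mu$ from both sides and iterate:

$$\|e_{n+1}\|^2-\frac{2\varepsilon}{\mu}\le(1-\mu\alpha_n)\Big(\|e_n\|^2-\frac{2\varepsilon}{\mu}\Big)\le\dots\le\|e_N\|^2\prod_{i=N}^n(1-\mu\alpha_i).$$

The product tends to $0$ by (C2). Thus $\limsup_n\|e_n\|^2\le2\varepsilon/\mu$, and letting $\varepsilon\to0$ gives $x_n\to p$. $\square$

A constant $f$ gives the Halpern form of the method.

**Corollary 3.2.** *Let $T$ and the weights be as in Theorem 3.2, and let $u,x_0\in C$. Then the sequence $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nTx_n$ converges strongly to $P_Fu$.*

**Remark 3.1.** The proof never compares the weights of different steps, so $\theta$ may depend on $n$. Consequently, with (C2) retained, (C1) and (C3) can be replaced by

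$$\beta_n>k,\qquad\gamma_n>0,\qquad\frac{\alpha_n}{\gamma_n(\beta_n-k)}\to0.$$

Indeed, with $\theta_n=(\beta_n-k)/2$ in place of $\theta$, the derivation of (3.5) is unchanged. Condition (3.6) holds for large $n$ because $\alpha_n/\theta_n\le\alpha_n/(\theta_n\gamma_n)\to0$. We claim no novelty for these conditions; see [21] for work on relaxed control conditions in Halpern's method.
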